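# The Statistical Price of Wasserstein Distributional Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much more data is needed to minimize a Wasserstein robust loss than to minimize an ordinary expected loss. Existing guarantees rest mainly on uniform convergence of the robust loss, which can fail for very simple classes and cannot give rates faster than $n^{-1/2}$. We show that averaging robust solutions over subsamples attains the *non-robust* offset Rademacher rate, including the fast rates of least squares, up to one additive term that does not depend on the size of the class. For Lipschitz losses, Wasserstein order $p<\infty$ and radius $\rho$, this term is $\sqrt{\rho^{p\wedge2}/n}$. For $p=\infty$ it vanishes. The result covers every metric, every radius and every class of bounded losses whose decisions can be mixed, and a staged estimator attains it with high probability. We also prove that no estimator avoids the extra term, even with two candidate predictors. Thus adversarial robustness preserves fast rates, whereas robustness of any finite order can square the sample complexity.

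## 1. Introduction

Wasserstein distributionally robust optimization (DRO) evaluates a loss function $f$ by
$$\mathcal L_{\mathbb Q}(f):=\sup_{\mathbb P:\,W_p(\mathbb P,\mathbb Q)\le\rho}\mathbb E_{\mathbb P}[f].$$
A decision maker who wants protection against shifts of the data distribution $\mathbb P_{\rm true}$ would like to solve
$$\min_{f\in\mathcal F}\ \mathcal L_{\mathbb P_{\rm true}}(f),\tag{P}$$
but has only $n$ independent observations, with empirical distribution $\mathbb P_n$. The case $p=\infty$ is adversarial robust learning. The basic statistical question is whether (P) is harder to learn than its non-robust version $\rho=0$, and by how much.

Gao, Chen and Kleywegt [10] showed that $\mathcal L_{\mathbb P_n}$ acts as a penalty on the variation of the loss. For $p=\infty$ they deduced a generalization bound involving the complexity of the slopes of $\mathcal F$, the complexity of its non-smooth sets, and a remainder of order $\rho^2$. Like most later bounds, theirs controls the deviation between $\mathcal L_{\mathbb P_n}$ and $\mathcal L_{\mathbb P_{\rm true}}$ uniformly over $\mathcal F$. This approach has two limits. Uniform convergence of the robust loss can fail when the non-robust problem is easy. Moreover, even a single loss fluctuates by $n^{-1/2}$, while least squares and other curved losses can be learned at rates as fast as $1/n$.

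In this paper we show that, for Lipschitz losses, the excess robust loss is governed by
$$\text{non-robust rate of }\mathcal F\ +\ \mathbf 1\{p<\infty\}\sqrt{\frac{\rho^{p\wedge2}}{n}}.\tag{R}$$
More specifically:

**(I)** Solving the DRO problem on half-samples and averaging the solutions attains (R) in expectation (Theorem 1). The first term is the offset Rademacher complexity of the unperturbed class. Neither slopes nor the dimension of the data enter. Without Lipschitz continuity, the second term becomes $\mathbf 1\{p<\infty\}n^{-1/2}$.

**(II)** A staged version attains (R) with high probability (Theorem 2). The class need not be convex, and the confidence level enters additively.

**(III)** The second term is necessary for every estimator, with the same dependence on $n$, $\rho$ and the confidence level (Theorem 3). This gives the exact minimax rate for robust least squares with a finite dictionary, for all $p\in[1,\infty]$ (Corollary 1).

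### 1.1. Related work

Finite-sample theory for Wasserstein DRO includes [2, 7, 8, 9, 10, 13, 14, 16]. Part of this work bounds the non-robust loss by the empirical robust loss, which is a different goal from solving (P). The bounds that concern (P) use uniform convergence together with regularity or covering assumptions. Adversarial Rademacher complexity is studied in [6, 26, 27].

Montasser, Hanneke and Srebro [19] showed that robust empirical minimization can fail for VC classes, although these classes are learnable by other means. Attias and Hanneke [3] treated real-valued classes, with bounds that involve the dual fat-shattering dimension. The closest work is that of Montasser [18], who proved that bagging robust minimizers learns binary VC classes with linear sample complexity. Hanneke and Shaeiri [12] then obtained optimal rates. Both papers concern classification with $p=\infty$. From this line of work we take the idea of averaging robust minimizers over subsamples and analyzing the average against attacks that are held fixed.

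Non-robust fast rates for general classes were established in [4, 15, 21], and offset complexity comes from [15, 20]. For $p=\infty$, online regression [20] also yields fast robust rates, but only for classes of small sequential complexity, which we do not assume. Our high-probability argument combines the reverse martingale method of [1] with a midpoint shift inspired by [24].

Two steps are new. The variance removed by averaging localizes the complexity at the attacked points, although the attacks depend on the whole sample. The transport budget then separates into a one-parameter problem, whose cost we show is unavoidable.

Section 2 gives the setting, Section 3 the main results, and Section 4 applications. Section 5 concludes. All proofs are in the appendices.

## 2. Wasserstein Distributionally Robust Optimization

Let $\mathcal Z$ be a Polish space with a lower semicontinuous metric $\mathsf d$, which may take the value $+\infty$. Fix $p\in[1,\infty]$ and $\rho>0$. Define the normalized cost
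$$c(z,\tilde z):=\begin{cases}(\mathsf d(z,\tilde z)/\rho)^p,&p<\infty,\\ \infty\cdot\mathbf 1\{\mathsf d(z,\tilde z)>\rho\},&p=\infty.\end{cases}$$
Let $\mathcal F$ be a class of Borel losses $f:\mathcal Z\to[0,1]$. Let $L\in[0,\infty]$ be a common Lipschitz constant, where $L=\infty$ imposes no condition. Set
$$\Lambda:=\mathbf 1\{p<\infty\}\,(1\wedge L\rho),\qquad \omega:=\Lambda^{p\wedge2}.$$

For a pair $\theta=(f,\lambda)$ with $\lambda\ge0$, define
$$\phi_\theta(z):=\sup_{\tilde z:\,c(z,\tilde z)<\infty}\big\{f(\tilde z)+\lambda\,(1-c(z,\tilde z))\big\}.$$
Strong duality [28] states that, for every distribution $\mathbb Q$ and every bounded Borel $f$,
$$\mathcal L_{\mathbb Q}(f)=\min_{\lambda\ge0}\mathbb E_{\mathbb Q}[\phi_{(f,\lambda)}].\tag{D}$$
By Lemma EC.1, the minimum may be restricted to $\lambda\in[0,\Lambda]$. We measure performance by the *excess robust loss*
$$\mathcal E(f):=\mathcal L_{\mathbb P_{\rm true}}(f)-\inf_{f'\in\mathcal F}\mathcal L_{\mathbb P_{\rm true}}(f').$$

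Fix $\eta\in[0,1]$. The *mixture* of a finitely supported distribution $\mu$ on losses is
$$f_\mu:=-\frac1\eta\log\mathbb E_{f\sim\mu}\big[e^{-\eta f}\big],$$
with $f_\mu:=\mathbb E_{f\sim\mu}[f]$ when $\eta=0$. Let $\mathcal M$ be the set of mixtures of elements of $\mathcal F$. Its elements take values in $[0,1]$ and are $L$-Lipschitz, and a mixture of mixtures is again in $\mathcal M$.

**Assumption 1 (Mixability [25]).** *For every $f_\mu\in\mathcal M$, some available decision has loss at most $f_\mu$ everywhere on $\mathcal Z$.*

If the loss is convex in the decision, the average decision satisfies this with $\eta=0$. If the loss is $\eta$-exp-concave, the average decision satisfies it with that $\eta$. For example, $(h(x)-y)^2$ with $h(x),y\in[0,1]$ has $\eta=1/2$. The average need not belong to $\mathcal F$. We state our bounds for elements of $\mathcal M$, and Assumption 1 transfers them to actual decisions.

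**Definition 1 (Offset complexity).** For $\kappa\ge0$ and independent uniform signs $\sigma_i$,
$$\mathfrak O_m(\mathcal F;\kappa):=\frac1m\,\max_{k\le m}\ \sup_{z_1,\dots,z_k}\ \sup_{f_0\in\mathcal F}\ \mathbb E_\sigma\sup_{f\in\mathcal F}\sum_{i=1}^k\Big[\sigma_i(f-f_0)(z_i)-\kappa(f-f_0)^2(z_i)\Big].\qquad\diamond$$

This quantity does not involve $\mathsf d$, $p$ or $\rho$. For $\kappa=0$ it is the worst-case Rademacher complexity. For $\kappa>0$ it is the localized complexity behind non-robust fast rates [15]. It is nonincreasing in $\kappa$, and $m\mathfrak O_m$ is nondecreasing in $m$.

**Notation.** We write $a\wedge b=\min(a,b)$ and use $C$ for universal constants. We assume that empirical minimizers exist and are chosen measurably, by a rule that ignores the order of the data. Approximate minimizers only add a constant multiple of their tolerance to the bounds.

## 3. The Price of Robustness

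Section 3.1 shows that the usual estimator does not attain (R). Section 3.2 gives estimators that do, and Section 3.3 gives the lower bound.

### 3.1. A Motivating Example

The following example adapts the construction of [19].

**Example 1.** Let $n\ge2$. Let $\mathcal Z$ consist of points $z_1,\dots,z_{2n}$ and one point $z_J$ for each $J\subset\{1,\dots,2n\}$ of size $n$. Join $z_i$ to $z_J$ by an edge of length $\rho$ when $i\in J$, and use the path metric. Let $\mathbb P_{\rm true}$ be uniform on $z_1,\dots,z_{2n}$. Let $\mathcal F$ contain the indicators $f_J$ of the points $z_J$, and the constant $2/5$. These are squared losses for the label $0$.

Every sample of size $n$ misses some set $J$. All its points are then at distance at least $3\rho$ from $z_J$, so $\mathcal L_{\mathbb P_n}(f_J)\le1/3$. Hence every minimizer of $\mathcal L_{\mathbb P_n}$ is an indicator. But every indicator has $\mathcal L_{\mathbb P_{\rm true}}(f_J)\ge1/2$. For every $p$, every minimizer therefore has $\mathcal E\ge1/10$.

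On the other hand, $\mathcal F$ has at most $m+2$ restrictions to $m$ points. Lemma EC.6 gives $\mathfrak O_m(\mathcal F;\kappa)\le\log(m+2)/(2\kappa m)$. ♣

### 3.2. Upper Bounds

#### 3.2.1. Expected excess loss

Let $m=\lceil n/2\rceil$. For each subsample $S$ of size $m$, let $f_S\in\mathcal F$ solve the DRO problem centered at the empirical distribution of $S$. The *bagged solution* $\hat f$ is the uniform mixture of all the $f_S$. For convex or exp-concave losses, one simply averages the corresponding decisions.

**Theorem 1 (Bagged DRO).** *For every $p\in[1,\infty]$, $\rho>0$, $\eta\in[0,1]$ and $\mathbb P_{\rm true}$,*
$$\mathbb E\big[\mathcal E(\hat f)\big]\le 4\,\mathfrak O_m\Big(\mathcal F;\frac{\eta}{100}\Big)+6\sqrt{\frac{\omega}{m}}.$$

The estimator uses neither $L$ nor the complexity of $\mathcal F$. The second term is at most $6/\sqrt m$, and it is zero for $p=\infty$.

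#### 3.2.2. High-probability guarantee

For a non-convex class, $\mathcal E(\hat f)$ can be negative. A bound on its mean therefore gives no useful tail bound, and we need a more careful estimator.

For pairs $\theta_1,\dots,\theta_k\in\mathcal M\times[0,\Lambda]$ and $s\ge0$, let $\mathrm{mix}_s(\theta_1,\dots,\theta_k)$ be the following pair. Its loss is the uniform mixture of the $k$ losses, and its multiplier is $\Lambda\wedge(s+\frac1k\sum_j\lambda_j)$.

For a class $\mathcal G\subset\mathcal M$ and a sample $T$, define
$$\mathrm{Bag}(T;\mathcal G,m):=\mathrm{mix}_{s}\big(\theta_S:\ S\subset T,\ |S|=m\big),\qquad s=2\sqrt{\omega/m}.$$
Here $\theta_S=(f_S,\lambda_S)$ minimizes $\sum_{z\in S}\phi_\theta(z)$ over $\mathcal G\times[0,\Lambda]$. By (D), this is a DRO problem over $\mathcal G$.

A *stage* with parameters $(m,\tau)$ takes a pair $\vartheta=(g,\lambda_g)$ and $3m$ fresh observations $z_1,\dots,z_{3m}$.

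1. Set $\gamma=\eta\wedge\sqrt{\tau/(m\omega)}$, with $\gamma=\eta$ if $\omega=0$. Write $\theta*\theta':=\mathrm{mix}_{\gamma\omega}(\theta,\theta')$, and write $f*f'$ for the loss component of this pair.
2. Set $\mathcal G=\{f*g:f\in\mathcal F\}$. For $N=2m+1,\dots,3m$, compute $\theta_N=\mathrm{Bag}(\{z_1,\dots,z_{N-1}\};\mathcal G,m)$.
3. Return $\vartheta'=\mathrm{mix}_0(\theta_{2m+1}*\vartheta,\dots,\theta_{3m}*\vartheta)$.

Let $n\ge30$ and $t\ge1$. Put $m_j=\lfloor 0.9^j\,n/30\rfloor$ and $\tau_j=t+j+2$, and let $J$ be the last index with $m_J\ge1$. Starting from any pair in $\mathcal F\times[0,\Lambda]$, run the stages $(m_j,\tau_j)$ for $j=J,J-1,\dots,0$. They use at most $n$ observations. Let $\hat f_t$ be the loss component of the final pair.

**Theorem 2 (Staged bagging).** *Let $\eta\in(0,1]$. For every $p\in[1,\infty]$, $\rho>0$ and $\mathbb P_{\rm true}$, with probability at least $1-e^{-t}$,*
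$$\mathcal E(\hat f_t)\le C\left[\mathfrak O_n\Big(\mathcal F;\frac{\eta}{1600}\Big)+\frac{t}{\eta n}+\sqrt{\frac{\omega\,t}{n}}\right].$$

### 3.3. A Matching Lower Bound

In a *least-squares problem*, $z=(x,y)\in\mathcal X\times[0,1]$ and the loss of a predictor $h$ is $(h(x)-y)^2$. Only features can be transported:
$$\mathsf d(z,\tilde z)=\mathsf d_{\mathcal X}(x,\tilde x)+\infty\cdot\mathbf 1\{y\ne\tilde y\}.$$
A $1$-Lipschitz predictor with values in $[0,1]$ has a $2$-Lipschitz loss.

**Theorem 3 (Lower bound).** *Let $p\in[1,\infty)$, $\rho\in(0,1/8]$, $t\ge1$ and $n\ge t/\rho^{p\wedge2}$. There is a least-squares problem with three feature values, two $1$-Lipschitz predictors with values in $[0,1]$, and two distributions, with the following properties.*

*(I) Every estimator, allowed to output any predictor, satisfies under one of the two distributions*
$$\mathcal E\ge\frac1{20}\sqrt{\frac{\rho^{p\wedge2}\,t}{n}}\qquad\text{with probability at least }\frac{e^{-t}}4.$$

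*(II) Under each distribution, one of the two predictors minimizes the robust loss among all predictors. Hence $\mathcal E\ge0$, and for $t=1$ the estimator in (I) has $\mathbb E[\mathcal E]\ge\frac1{220}\sqrt{\rho^{p\wedge2}/n}$ under that distribution.*

When $n<t/\rho^{p\wedge2}$, the term $\sqrt{\rho^{p\wedge2}t/n}$ is smaller than $t/n$, which already appears in Theorem 2.

The obstruction is the shared transport budget. The best prediction at a point depends on whether the adversary can afford to remove all the data from that point. Near the critical budget, the worst-case distribution puts almost no mass there. The curvature of the loss then gives the learner no way to hedge.

**Remark 1 (Comparison among orders).** Consider the radius $\rho_n\asymp n^{-1/2}$ used in [10]. The extra term is $O(1/n)$ for $p\ge2$, but has order $n^{-1/2-p/4}$ for $p<2$. The variation expansion in [10] has remainder $\rho^{p\wedge2}$, with the same threshold at $p=2$.

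## 4. Applications

### 4.1. Finite Dictionaries

**Corollary 1 (Minimax rate).** *Let $p\in[1,\infty]$, $\rho\le1/8$ and $2\le M\le e^n$. Consider all least-squares problems with at most $M$ predictors that are $1$-Lipschitz and take values in $[0,1]$. The minimax expected excess robust loss, in the worst case over these problems, is within universal constant factors of*
$$\frac{\log M}{n}+\mathbf 1\{p<\infty\}\sqrt{\frac{\rho^{p\wedge2}}{n}}.$$

At a fixed radius, competing with two predictors to accuracy $\epsilon$ thus takes order $1/\epsilon$ observations for $p=\infty$. It takes order $1/\epsilon^2$ for every finite $p$.

### 4.2. Nonparametric Regression

Let $\mathcal N(\epsilon;\mathcal F)$ be the largest $\mathcal L^2(\mathbb Q)$ covering number of $\mathcal F$ over finitely supported $\mathbb Q$, with centers in $\mathcal F$.

**Example 2.** Consider a least-squares problem whose predictor class $\mathcal H$ takes values in $[0,1]$. Suppose $\log\mathcal N(\epsilon;\mathcal H)\le A\epsilon^{-\alpha}$ with $\alpha\in(0,2)$. Since $\mathcal N(2\epsilon;\mathcal F)\le\mathcal N(\epsilon;\mathcal H)$, Theorem 2 and Lemma EC.6 give, with probability at least $1-e^{-t}$,
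$$\mathcal E(\hat f_t)\le C_{A,\alpha}\,n^{-\frac2{2+\alpha}}+C\,\frac tn+C\sqrt{\frac{\omega t}{n}}.$$
The first term is the non-robust minimax rate under this entropy condition [21].

For Hölder smoothness $\beta>d/2$ on $[0,1]^d$, the first term has order $n^{-2\beta/(2\beta+d)}$. For monotone functions of a scalar feature it has order $n^{-2/3}$; see [23] for both entropy bounds. The monotone class is not totally bounded in the sup-norm and is not learnable online. ♣

### 4.3. Neural Networks

**Example 3.** Let $\mathcal X$ be the Euclidean unit ball in any dimension. Consider ReLU networks of depth $D$ and arbitrary width whose Frobenius norms have product at most one. Their Rademacher complexity on any $k$ points is at most $(\sqrt{2D\log2}+1)/\sqrt k$ [11, Theorem 1].

Take a loss with values in $[0,1]$ that is convex and $1$-Lipschitz in the prediction. By contraction and Theorem 1 with $\eta=0$, the ensemble of robustly trained networks satisfies
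$$\mathbb E[\mathcal E]\le C\sqrt{D/n}$$
for every metric, order and radius. The slope complexity in [10, Theorem 3] is therefore not needed to learn (P). ♣

## 5. Conclusion

For mixable losses, the robust problem (P) can be learned at the non-robust offset Rademacher rate, plus a price for the transport budget. This price is $\sqrt{\rho^{p\wedge2}/n}$ for Lipschitz losses and finite $p$. It cannot be improved in general, and it disappears for $p=\infty$.

The results are statistical. Our estimators solve exponentially many DRO problems, and we have not analyzed cheaper approximations. We also assume bounded losses. Removing these two restrictions remains open.

# Proofs of Statements

## Appendix EC.1: Auxiliary Results

For $z,\tilde z$ with $c(z,\tilde z)<\infty$, define
$$b(z,\tilde z):=\begin{cases}1\wedge L\,\mathsf d(z,\tilde z),&p<\infty,\ L<\infty,\\ 1,&p<\infty,\ L=\infty,\\0,&p=\infty.\end{cases}$$
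Note that $0\le\phi_\theta\le2$ for $\theta\in\mathcal M\times[0,\Lambda]$, and that $\Lambda^2\le\omega\le1$.

**Lemma EC.1.** *Let $f\in\mathcal M$, $\lambda\ge0$, $c=c(z,\tilde z)<\infty$ and $b=b(z,\tilde z)$.*

*(I) $b^2\le\omega(1+c)$.*

*(II) $\phi_{(f,\lambda)}(z)\ge f(\tilde z)+\lambda-(\lambda c\wedge b)$.*

*(III) If $f(\tilde z)-\lambda c\ge f(z)$, then $\lambda c\le b$.*

*(IV) $\phi_{(f,\Lambda\wedge\lambda)}\le\phi_{(f,\lambda)}$.*

*Proof.* For $p=\infty$ we have $c=b=\Lambda=0$, and all claims are immediate. Let $p<\infty$, so that $|f(\tilde z)-f(z)|\le b$. This gives (III). It also gives (II), by using both $z$ and $\tilde z$ in the supremum that defines $\phi$.

If $\Lambda=1$, then (I) holds because $b\le1$. Otherwise $b\le\Lambda c^{1/p}$. For $p\ge2$ this gives $b^2\le\Lambda^2(1+c)$, and for $p<2$ it gives $b^2\le b^p\le\Lambda^pc$.

For (IV), let $\lambda\ge\Lambda$. If $c\le1$, then $\Lambda(1-c)\le\lambda(1-c)$. If $c>1$, then $b\le\Lambda c$, so
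$$f(\tilde z)+\Lambda(1-c)\le f(z)+\Lambda\le\phi_{(f,\lambda)}(z).\qquad\square$$

**Lemma EC.2.** *For losses with values in $[0,1]$, we have pointwise $f_\mu\le\mathbb E_\mu[f]-\frac\eta6\mathrm{Var}_\mu(f)$.*

*Proof.* Let $\eta>0$, fix $z$, and put $K(u)=\log\mathbb E_\mu[e^{-uf(z)}]$. Then $K''(u)$ is the variance of $f(z)$ under a tilted distribution. For $u\in[0,1]$, that distribution has density at least $e^{-1}$ with respect to $\mu$. Hence $K''(u)\ge e^{-1}\mathrm{Var}_\mu(f(z))$. Taylor's formula and $2e<6$ give the claim. □

We also use the contraction inequality of [17]. Let $V\subset\mathbb R^k$ be bounded, let $A:V\to\mathbb R$ be bounded, and let $\psi_1,\dots,\psi_k$ be $K$-Lipschitz. Then
$$\mathbb E_\sigma\sup_{v\in V}\Big[\sum_i\sigma_i\psi_i(v_i)+A(v)\Big]\le\mathbb E_\sigma\sup_{v\in V}\Big[K\sum_i\sigma_iv_i+A(v)\Big].\tag{EC.1}$$

## Appendix EC.2: Proofs for Section 3

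### EC.2.1. Proofs for Section 3.2.1

The main step is a leave-one-out inequality that holds for every sample.

**Lemma EC.3.** *Let $\mathcal G\subset\mathcal M$, $N\ge2m$ and $z_1,\dots,z_N\in\mathcal Z$. Let $\theta_{-i}$ be the output of $\mathrm{Bag}(\,\cdot\,;\mathcal G,m)$ on the sample with its $i$-th point removed. For every $\theta\in\mathcal G\times[0,\Lambda]$,*
$$\frac1N\sum_{i=1}^N\phi_{\theta_{-i}}(z_i)\le\frac1N\sum_{i=1}^N\phi_\theta(z_i)+r_m(\mathcal G),$$
*where $r_m(\mathcal G):=4\,\mathfrak O_m(\mathcal G;\eta/100)+6\sqrt{\omega/m}$.*

*Proof.* Put $\kappa=\eta/6$ and $s=2\sqrt{\omega/m}$, and fix $\epsilon>0$. Let $(S,S')$ be a uniformly random pair of disjoint $m$-subsets of $\{1,\dots,N\}$. For any array $a_{S,i}$,
$$\frac1N\sum_i\mathbb E[a_{S,i}\mid i\notin S]=\mathbb E\Big[\frac1m\sum_{i\in S'}a_{S,i}\Big].\tag{EC.2}$$

*Step 1: fixing the attacks.* Let $f_{-i}$ be the loss component of $\theta_{-i}$, and let $\bar\lambda_i=\mathbb E[\lambda_S\mid i\notin S]$. By Lemma EC.1(IV), there is $\tilde z_i$ with $c_i:=c(z_i,\tilde z_i)<\infty$ such that
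$$\phi_{\theta_{-i}}(z_i)\le f_{-i}(\tilde z_i)+(\bar\lambda_i+s)(1-c_i)+\epsilon.$$
The points $\tilde z_i$ depend on the whole sample, but not on $(S,S')$. Define
$$b_i=b(z_i,\tilde z_i),\qquad g_i=\mathbb E[f_S(\tilde z_i)\mid i\notin S],\qquad v_i(f)=f(\tilde z_i)-g_i,\qquad u_i(\lambda)=\lambda c_i\wedge b_i.$$
Lemma EC.2 and the inequality $u_i(\lambda)\le\lambda c_i$ give
$$\phi_{\theta_{-i}}(z_i)\le\mathbb E\big[f_S(\tilde z_i)-\kappa v_i(f_S)^2+\lambda_S-u_i(\lambda_S)\ \big|\ i\notin S\big]+s(1-c_i)+\epsilon.\tag{EC.3}$$
Inside $S$, Lemma EC.1(II) and the optimality of $\theta_S$ give
$$\sum_{i\in S}\big[f_S(\tilde z_i)+\lambda_S-u_i(\lambda_S)\big]\le\sum_{i\in S}\phi_{\theta_S}(z_i)\le\sum_{i\in S}\phi_\theta(z_i).\tag{EC.4}$$

Average (EC.3) over $i$ using (EC.2), and combine it with the expectation of (EC.4). The centers $g_i$ cancel, because $S$ and $S'$ have the same distribution. With $\bar c=\frac1N\sum_ic_i$, we obtain
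$$\frac1N\sum_i\big[\phi_{\theta_{-i}}(z_i)-\phi_\theta(z_i)\big]\le T_1+T_2+s(1-\bar c)+\epsilon,\tag{EC.5}$$
where
$$T_1=\frac1m\,\mathbb E\sup_{f\in\mathcal G}\Big[\sum_{i\in S'}\big(v_i(f)-\kappa v_i(f)^2\big)-\sum_{i\in S}v_i(f)\Big],$$
$$T_2=\frac1m\,\mathbb E\sup_{\lambda\ge0}\Big[\sum_{i\in S}u_i(\lambda)-\sum_{i\in S'}u_i(\lambda)\Big].$$

We can generate $(S,S')$ as follows. Draw distinct indices $i_1,j_1,\dots,i_m,j_m$ uniformly, together with independent signs $\sigma_k$. Put $i_k\in S'$ and $j_k\in S$ if $\sigma_k=1$, and do the reverse otherwise. Each supremum is at most the sum of a supremum involving the $i_k$ and one involving the $j_k$. These two parts have the same distribution.

*Step 2: the class term.* Condition on the indices and write $v(f)=(v_{i_k}(f))_{k\le m}\in[-1,1]^m$. One part of $mT_1$ equals
$$\mathbb E_\sigma\sup_f\sum_k\Big[\sigma_k\Big(v_{i_k}(f)-\frac\kappa2v_{i_k}(f)^2\Big)-\frac\kappa2v_{i_k}(f)^2\Big].$$
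The map $v\mapsto v-\kappa v^2/2$ is $2$-Lipschitz on $[-1,1]$. By (EC.1), this expression is at most
$$\mathbb E_\sigma\sup_f\Big[2\langle\sigma,v(f)\rangle-\frac\kappa2\|v(f)\|_2^2\Big].$$

Choose $f_0\in\mathcal G$ that minimizes $\|v(f)\|_2^2$ to within $\epsilon'$. Then
$$\|v(f)-v(f_0)\|_2^2\le4\|v(f)\|_2^2+2\epsilon'\qquad\text{and}\qquad\mathbb E_\sigma\langle\sigma,v(f_0)\rangle=0.$$
Letting $\epsilon'\to0$ bounds this part by $2m\,\mathfrak O_m(\mathcal G;\kappa/16)$. Since $\kappa/16\ge\eta/100$,
$$T_1\le4\,\mathfrak O_m(\mathcal G;\eta/100).$$

*Step 3: the budget term.* Indices with $b_i=0$ contribute nothing. For the others, with $U$ uniform on $(0,1)$,
$$u_i(\lambda)=\mathbb E_U\big[b_i\,\mathbf 1\{\lambda c_i/b_i\ge U\}\big].$$
Order the $i_k$ by decreasing $c_{i_k}/b_{i_k}$. For every $\lambda$, the sum $\sum_k\sigma_ku_{i_k}(\lambda)$ is then an average of partial sums of the sequence $\sigma_kb_{i_k}$. By Doob's inequality, the largest absolute partial sum has mean at most $2(\sum_kb_{i_k}^2)^{1/2}$. Jensen's inequality and Lemma EC.1(I) give
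$$T_2\le4\sqrt{\frac{\omega(1+\bar c)}m}\le(4+2\bar c)\sqrt{\frac\omega m}.$$
Therefore $T_2+s(1-\bar c)\le6\sqrt{\omega/m}$. Insert both bounds into (EC.5) and let $\epsilon\to0$. □

*Proof of Theorem 1.* Add an independent observation $z_{n+1}$, so that $N=n+1\ge2m$. By (D) and Lemma EC.1(IV), $\hat f$ is the loss component of $\theta_{-N}$ for $\mathcal G=\mathcal F$. For each $\theta\in\mathcal F\times[0,\Lambda]$, duality, exchangeability and Lemma EC.3 give
$$\mathbb E\big[\mathcal L_{\mathbb P_{\rm true}}(\hat f)\big]\le\mathbb E\big[\phi_{\theta_{-N}}(z_N)\big]\le\mathbb E_{\mathbb P_{\rm true}}[\phi_\theta]+r_m(\mathcal F).$$
Take the infimum over $\theta$ and use (D) again. □

### EC.2.2. Proofs for Section 3.2.2

The dual loss need not be curved in $\lambda$. The next lemma shows that a small increase in the multiplier restores curvature, up to an error proportional to $\omega$.

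**Lemma EC.4.** *Let $0<\gamma\le\eta$, $\theta,\theta'\in\mathcal M\times[0,\Lambda]$ and $z\in\mathcal Z$. Write $A=\phi_\theta(z)$, $B=\phi_{\theta'}(z)$ and $H=\phi_{\theta*\theta'}(z)$. Then*
$$H\le\frac{A+B}2-\frac\gamma{96}\max\big\{(A-B)^2,(H-B)^2\big\}+3\gamma\omega.$$

*Proof.* Let $\theta=(f,\lambda)$, $\theta'=(f',\lambda')$ and $\bar\lambda=(\lambda+\lambda')/2$. By Lemma EC.1(IV), $H\le\phi_{(f*f',\,\bar\lambda+\gamma\omega)}(z)$. Choose an $\epsilon$-maximizer $\tilde z$ of this supremum whose value is at least the value of $z$ itself. Write $c=c(z,\tilde z)$ and $b=b(z,\tilde z)$. Lemma EC.1(III) gives $\bar\lambda c\le b$.

Define
$$a=f(\tilde z)+\lambda(1-c)\le A,\qquad a'=f'(\tilde z)+\lambda'(1-c)\le B,$$
$$E=(A-a)+(B-a'),\qquad D=f(\tilde z)-f'(\tilde z).$$
By Lemma EC.2,
$$H\le\frac{A+B}2-\frac E2-\frac{\eta D^2}{24}+\gamma\omega(1-c)+\epsilon.\tag{EC.6}$$

We have $|\lambda-\lambda'|\,|1-c|\le\Lambda+2\bar\lambda c\le\Lambda+2b$, and $|A-B|\le2$. Hence
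$$|A-B|\le(E\wedge2)+|D|+\Lambda+2b.$$
Squaring and using Lemma EC.1(I) gives $(A-B)^2\le8E+4D^2+20\,\omega(1+c)$. Therefore
$$\frac\gamma{96}(A-B)^2\le\frac E2+\frac{\eta D^2}{24}+\gamma\omega(1+c).$$
Add this to (EC.6) and let $\epsilon\to0$. The result is
$$\Gamma:=\frac{A+B}2-H+2\gamma\omega\ \ge\ \frac\gamma{96}(A-B)^2.$$
This proves the claim for the first entry of the maximum.

For the second entry, note that $0\le\Gamma\le4$ and $H-B=(A-B)/2-\Gamma+2\gamma\omega$. Thus
$$(H-B)^2\le3\Big[\frac{24\,\Gamma}\gamma+4\Gamma+4\omega\Big]\le\frac{84\,\Gamma}\gamma+12\,\omega.$$
It follows that $\frac\gamma{96}(H-B)^2\le\Gamma+\gamma\omega$, as required. □

In the rest of this subsection, $\mathsf P$ denotes expectation under $\mathbb P_{\rm true}$.

**Lemma EC.5.** *Fix $\theta^\star\in\mathcal F\times[0,\Lambda]$, an input $\vartheta$, and $\tau\ge1$. With probability at least $1-2e^{-\tau}$, the output $\vartheta'$ of a stage $(m,\tau)$ satisfies*
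$$\mathsf P(\phi_{\vartheta'}-\phi_{\theta^\star})\le\frac34\,\mathsf P(\phi_\vartheta-\phi_{\theta^\star})+2\,\mathfrak O_m\Big(\mathcal F;\frac\eta{1600}\Big)+C\Big[\frac\tau{\eta m}+\sqrt{\frac{\omega\tau}m}\Big].$$

*Proof.* At each point, $f*g$ is a function of the value of $f$ with derivative in $[1/4,1]$. The lower bound on the derivative controls the quadratic term in Definition 1, and (EC.1) controls the linear term. Hence $\mathfrak O_m(\mathcal G;\kappa)\le\mathfrak O_m(\mathcal F;\kappa/16)$, and
$$r:=r_m(\mathcal G)\le4\,\mathfrak O_m(\mathcal F;\eta/1600)+6\sqrt{\omega/m}.$$

Put $\theta^\circ=\theta^\star*\vartheta\in\mathcal G\times[0,\Lambda]$ and $\beta=\gamma/768$. For $2m<N\le3m$, define
$$\delta_N=\phi_{\theta_N}-\phi_{\theta^\circ},\qquad D_N=\delta_N(z_N)\in[-2,2],\qquad X_N=D_N-\beta D_N^2.$$

*Backward in time.* Let $\mathscr S_N$ be the $\sigma$-field generated by the multiset $\{z_1,\dots,z_N\}$ and by $z_{N+1},\dots,z_{3m}$. These $\sigma$-fields decrease with $N$. Bagging is symmetric, so $D_{N'}$ is $\mathscr S_N$-measurable for $N'>N$. Given $\mathscr S_N$, the point $z_N$ is uniform on the multiset. Lemma EC.3 therefore gives $\mathbb E[D_N\mid\mathscr S_N]\le r$.

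Since $e^{x-x^2}\le1+x$ for $x\ge-1/2$, we have $\mathbb E[e^{\beta X_N}\mid\mathscr S_N]\le e^{\beta r}$. Successive conditioning and Markov's inequality show that, with probability at least $1-e^{-\tau}$,
$$\sum_NX_N\le mr+\tau/\beta.$$

*Forward in time.* Let $\mathbb E_{N-1}$ denote expectation given $z_1,\dots,z_{N-1}$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$,
$$\mathbb E_{N-1}[e^{-\beta X_N}]\le\exp\big(-\beta\,\mathbb E_{N-1}[X_N-\beta X_N^2]\big).$$
Hence, with probability at least $1-e^{-\tau}$,
$$\sum_N\mathbb E_{N-1}[X_N-\beta X_N^2]\le\sum_NX_N+\tau/\beta.$$
Moreover, $|X_N|\le\frac32|D_N|$, so $X_N-\beta X_N^2\ge D_N-4\beta D_N^2$. On the intersection of the two events,
$$\frac1m\sum_N\mathsf P\big(\delta_N-4\beta\delta_N^2\big)\le r+\frac{2\tau}{\beta m}.\tag{EC.7}$$

*Absorbing the squares.* By the choice of $\beta$,
$$4\beta\delta_N^2\le\frac\gamma{96}(\phi_{\theta_N}-\phi_\vartheta)^2+\frac\gamma{96}(\phi_{\theta^\circ}-\phi_\vartheta)^2.$$
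The two cases of Lemma EC.4 give
$$\phi_{\theta^\circ}\le\frac{\phi_{\theta^\star}+\phi_\vartheta}2-\frac\gamma{96}(\phi_{\theta^\circ}-\phi_\vartheta)^2+3\gamma\omega,$$
$$\phi_{\theta_N*\vartheta}\le\frac{\phi_{\theta_N}+\phi_\vartheta}2-\frac\gamma{96}(\phi_{\theta_N}-\phi_\vartheta)^2+3\gamma\omega.$$
Substitute $\phi_{\theta_N}=\phi_{\theta^\circ}+\delta_N$ in the linear term of the last line. The three inequalities then yield, pointwise,
$$\phi_{\theta_N*\vartheta}\le\frac14\phi_{\theta^\star}+\frac34\phi_\vartheta+\frac12\big(\delta_N-4\beta\delta_N^2\big)+5\gamma\omega.$$

By Lemma EC.2, $\phi_{\vartheta'}$ is at most the average of the left side over $N$. Together with (EC.7), this gives
$$\mathsf P(\phi_{\vartheta'}-\phi_{\theta^\star})\le\frac34\,\mathsf P(\phi_\vartheta-\phi_{\theta^\star})+\frac r2+\frac{768\,\tau}{\gamma m}+5\gamma\omega.$$
Finally, $\gamma\omega\le\sqrt{\omega\tau/m}$ and $\tau/(\gamma m)\le\tau/(\eta m)+\sqrt{\omega\tau/m}$. □

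*Proof of Theorem 2.* By (D), we can choose $\theta^\star\in\mathcal F\times[0,\Lambda]$ with $\mathsf P\phi_{\theta^\star}\le\inf_{\mathcal F}\mathcal L_{\mathbb P_{\rm true}}+1/n$. Apply Lemma EC.5 to each stage, conditionally on the earlier ones. The total failure probability is at most $2\sum_{j\ge0}e^{-t-j-2}\le e^{-t}$. Otherwise, iterating the lemma and using (D) gives
$$\mathcal E(\hat f_t)\le\frac1n+2\Big(\frac34\Big)^{J+1}+C\sum_{j=0}^J\Big(\frac34\Big)^j\Big[\mathfrak O_{m_j}\Big(\mathcal F;\frac\eta{1600}\Big)+\frac{\tau_j}{\eta m_j}+\sqrt{\frac{\omega\tau_j}{m_j}}\Big].$$
We have
$$(3/4)^{J+1}\le0.9^{J+1}<30/n,\qquad m_j\ge0.9^j\,n/60,\qquad\tau_j\le(j+3)t,\qquad\mathfrak O_{m_j}\le(n/m_j)\,\mathfrak O_n.$$
Since $\sum_j(j+3)(5/6)^j<\infty$, the theorem follows. □

### EC.2.3. Proofs for Section 3.3

*Proof of Theorem 3.*

*Step 1: parameters.* We choose $r\in(0,1/2]$ and $w\in(0,1]$ such that, with $\mu=(1-r)/2$,
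$$w\mu r^p=\rho^p,\qquad wr^2\ge\rho^{p\wedge2}.$$
For $p<2$, take $r=1/2$ and $w=4(2\rho)^p$. For $p\ge2$, take $w=1$. The function $(1-r)r^p/2$ vanishes at $0$ and is at least $\rho^p$ at $1/2$, so a solution $r$ exists, and it satisfies $r\ge\rho$.

Set $\Delta=\frac15\sqrt{t/(nw)}$. The condition on $n$ gives $\Delta\le r/5\le1/10$.

Let $\mathcal X=\{x_0,x_1,o\}$, with $\mathsf d_{\mathcal X}(x_0,x_1)=r$ and $o$ at infinite distance from both. Define
$$\mathbb P^\alpha=w\big[\alpha\,\boldsymbol\delta_{(x_1,1)}+(1-\alpha)\,\boldsymbol\delta_{(x_0,0)}\big]+(1-w)\,\boldsymbol\delta_{(o,0)}.$$
The two distributions are $\mathbb P_-=\mathbb P^{\mu-\Delta}$ and $\mathbb P_+=\mathbb P^{\mu+\Delta}$. Both predictors vanish at $o$, and
$$h_-(x_0)=h_-(x_1)=\mu-\Delta,\qquad h_+(x_0)=\mu,\qquad h_+(x_1)=1-\mu.$$
They are $1$-Lipschitz. In Steps 2 and 3 we measure masses and losses in units of $w$. The adversary can then move a total mass of at most $\mu$ between $x_0$ and $x_1$.

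*Step 2: the optimal values.* Under $\mathbb P_-$, the adversary can move all label-$1$ mass to $x_0$. Every predictor then has loss at least $(\mu-\Delta)(1-\mu+\Delta)$. This is the robust loss of $h_-$.

Under $\mathbb P_+$, the predictor $h_+$ has loss $\mu^2$ on unmoved mass and $(1-\mu)^2$ on moved mass. Its robust loss is therefore $\mu(1-\mu)$. Conversely, the adversary can move label-$0$ mass $\mu\Delta/r$ to $x_1$ and label-$1$ mass $\mu(1-\Delta/r)$ to $x_0$. The total masses at $x_1$ and $x_0$ become $\Delta/r$ and $1-\Delta/r$. At each point, the minority label has proportion $\mu$. Every predictor then has loss at least $\mu(1-\mu)$.

So $h_\pm$ is optimal under $\mathbb P_\pm$ among all predictors. The two optimal values sum to
$$\frac{1-(r+2\Delta)^2}4+\frac{1-r^2}4=\frac12-\frac{r^2}2-r\Delta-\Delta^2.\tag{EC.8}$$

*Step 3: no predictor is good for both distributions.* Let $h(x_0)=u$ and $h(x_1)=v$. Under $\mathbb P_-$, move all label-$1$ mass to $x_0$ and label-$0$ mass $\Delta$ to $x_1$. Under $\mathbb P_+$, move label-$1$ mass $\mu$ to $x_0$. These attacks show that the two robust losses of $h$ sum to at least
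$$(1-r-\Delta)(1-u)^2+(1+r-\Delta)u^2+\Delta\big[v^2+(1-v)^2\big]\ \ge\ \frac12-\frac{r^2}{2(1-\Delta)}.$$
Subtract (EC.8) and restore the factor $w$. The two excess losses satisfy
$$\mathcal E_-(h)+\mathcal E_+(h)\ge w\Big[r\Delta-\frac{r^2\Delta}{2(1-\Delta)}\Big]\ge\frac{wr\Delta}2\ge\frac1{10}\sqrt{\frac{\rho^{p\wedge2}t}n}=:2\xi.$$

*Step 4: testing.* Since $\mu+\Delta\in[1/4,3/5]$, bounding relative entropy by the $\chi^2$ divergence gives
$$n\,\mathrm{KL}(\mathbb P_-\|\mathbb P_+)\le\frac{4nw\Delta^2}{(\mu+\Delta)(1-\mu-\Delta)}\le\frac{64}3nw\Delta^2\le t.$$
By the Bretagnolle–Huber inequality [22, Section 2.4], every event $G$ satisfies
$$\mathbb P_-^{\otimes n}(G)+\mathbb P_+^{\otimes n}(G^c)\ge\tfrac12e^{-t}.$$
For an estimator $\hat h$, take $G=\{\mathcal E_-(\hat h)\ge\xi\}$. On $G^c$, Step 3 gives $\mathcal E_+(\hat h)\ge\xi$. This proves (I). Part (II) follows from Step 2 and $80e<220$. □

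## Appendix EC.3: Proofs for Section 4

The following bounds are standard [15]. We include a proof for our normalization.

**Lemma EC.6.** *Let $\kappa>0$.*

*(I) If $\mathcal F$ has at most $M$ restrictions to any $m$ points, then $\mathfrak O_m(\mathcal F;\kappa)\le\log M/(2\kappa m)$.*

*(II) For every $\epsilon>0$,*
$$\mathfrak O_m(\mathcal F;\kappa)\le\frac{\log\mathcal N(\epsilon;\mathcal F)}{\kappa m}+\kappa\epsilon^2+\frac C{\sqrt m}\int_0^\epsilon\sqrt{\log\mathcal N(u;\mathcal F)}\,du.$$

*Proof.* For each vector $v$, we have $\mathbb E_\sigma\exp\big(2\kappa(\langle\sigma,v\rangle-\kappa\|v\|_2^2)\big)\le1$. Summing over $M$ vectors and applying Jensen's inequality gives (I).

For (II), identify functions with their restrictions to $k\le m$ points. Let $\pi f$ be a nearest element of a minimal $\epsilon$-cover. Since $\|\pi f-f_0\|_2^2\le2\|f-f_0\|_2^2+2k\epsilon^2$, the sum in Definition 1 is at most
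$$\Big[\langle\sigma,\pi f-f_0\rangle-\frac\kappa2\|\pi f-f_0\|_2^2\Big]+\kappa k\epsilon^2+\langle\sigma,f-\pi f\rangle.$$
Apply the argument of (I) to the bracket, and Dudley's entropy bound [23] to the last term. □

Example 2 follows by taking $\epsilon=n^{-1/(2+\alpha)}$.

*Proof of Corollary 1.* For the upper bound, apply Theorem 1 with $\eta=1/2$ and $L=2$, together with Lemma EC.6(I).

For the lower bound, first place distinct features at infinite distance from each other. Every predictor is then Lipschitz, and the robust loss equals the ordinary loss. The classical lower bound for aggregating $M$ predictors under bounded squared loss is a constant multiple of $1\wedge(\log M/n)$ [5]. This gives the first term.

If $p<\infty$ and $n\rho^{p\wedge2}\ge1$, Theorem 3(II) gives the second term. If $n\rho^{p\wedge2}<1$, the second term is below $1/n$ and is absorbed by the first. □

## References

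[1] I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. *FOCS*, 2023.

[2] Y. An, R. Gao. Generalization bounds for (Wasserstein) robust optimization. *NeurIPS*, 2021.

[3] I. Attias, S. Hanneke. Adversarially robust PAC learnability of real-valued functions. *ICML*, 2023.

[4] J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. *NeurIPS*, 2007.

[5] J.-Y. Audibert. Fast learning rates in statistical inference through aggregation. *Annals of Statistics*, 2009.

[6] P. Awasthi, N. Frank, M. Mohri. Adversarial learning guarantees for linear hypotheses and neural networks. *ICML*, 2020.

[7] W. Azizian, F. Iutzeler, J. Malick. Exact generalization guarantees for (regularized) Wasserstein distributionally robust models. *NeurIPS*, 2023.

[8] J. Birrell, X. Shen. Statistical guarantees for distributionally robust optimization with optimal transport and OT-regularized divergences. arXiv:2603.27871.

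[9] R. Gao. Finite-sample guarantees for Wasserstein distributionally robust optimization: Breaking the curse of dimensionality. *Operations Research*, 2023.

[10] R. Gao, X. Chen, A. J. Kleywegt. Wasserstein distributionally robust optimization and variation regularization. *Operations Research*, 2024. Theorem numbers refer to the arXiv version.

[11] N. Golowich, A. Rakhlin, O. Shamir. Size-independent sample complexity of neural networks. *COLT*, 2018.

[12] S. Hanneke, A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260.

[13] T. Le, J. Malick. Universal generalization guarantees for Wasserstein distributionally robust models. arXiv:2402.11981.

[14] J. Lee, M. Raginsky. Minimax statistical learning with Wasserstein distances. *NeurIPS*, 2018.

[15] T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. *COLT*, 2015.

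[16] C. Liu, Y. Jiao, J. Wang, J. Huang. Wasserstein distributionally robust nonparametric regression. arXiv:2505.07967.

[17] R. Meir, T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *JMLR*, 2003.

[18] O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514.

[19] O. Montasser, S. Hanneke, N. Srebro. VC classes are adversarially robustly learnable, but only improperly. *COLT*, 2019.

[20] A. Rakhlin, K. Sridharan. Online non-parametric regression. *COLT*, 2014.

[21] A. Rakhlin, K. Sridharan, A. B. Tsybakov. Empirical entropy, minimax regret and minimax risk. *Bernoulli*, 2017.

[22] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[23] A. W. van der Vaart, J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[24] D. van der Hoeven, N. Zhivotovskiy, N. Cesa-Bianchi. High-probability risk bounds via sequential predictors. arXiv:2308.07588.

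[25] V. Vovk. Aggregating strategies. *COLT*, 1990.

[26] J. Xiao, R. Sun, Q. Long, W. J. Su. Bridging the gap: Rademacher complexity in robust and standard generalization. *COLT*, 2024.

[27] D. Yin, K. Ramchandran, P. Bartlett. Rademacher complexity for adversarially robust generalization. *ICML*, 2019.

[28] L. Zhang, J. Yang, R. Gao. A short and general duality proof for Wasserstein distributionally robust optimization. *Operations Research*, 2025.
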